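\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Dimension-Free PAC-Bayes Certificates via Dirichlet Processes:\\
A Counterexample and Two Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{V} states a PAC-Bayes certificate for an arbitrary learning algorithm trained on a draw from a Dirichlet process posterior. Its only complexity term is the divergence between two Dirichlet laws on a finite partition of the data space. We set out to simplify the proof. This cannot be done at full strength, because \textbf{the theorem is false}: a shallow network trained by one gradient step has, with probability one, empirical risk at most $\varepsilon$ and population risk at least $1-\varepsilon$, and the complexity term does not depend on $\varepsilon$. We then give elementary proofs of two corrected theorems with exactly the claimed right-hand side. In the first, the posterior is conditioned only on the cells in which the data fall. In the second, the posterior is arbitrary and the loss is averaged within cells. The second requires $n\ge403\alpha$, where $n$ is the sample size and $\alpha$ the concentration parameter, and this condition is necessary up to the value of the constant.
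\end{abstract}

\section{Introduction}

A PAC-Bayes bound controls the population risk of a randomized predictor through its empirical risk and its relative entropy from a prior \citep{McAllester,Seeger,Maurer}. For a large network with a prior on its weights, that entropy is often too large to be useful. \citet{V} proposes to put a Dirichlet process prior $\cP_0$ on the data distribution instead, and to push the conjugate posterior $\cQ_n$ through the learning algorithm $\cA$. The main theorem of that paper (its Theorem~4) asserts that $\pi_n=\cA_\#\cQ_n$ satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
\kl\big(\hat R_S(\pi_n)\,\|\,R(\pi_n)\big)\le
\frac{\KL_\cP(\cQ_n\,\|\,\cP_0)+\ln\frac{2\sqrt n}{\delta}}{n}.
\end{equation}
Here $\cP$ is any finite partition of the data space, and $\KL_\cP$ compares the posterior and prior laws of the masses of its cells.

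\paragraph{The Gap in the Data-Processing Argument.}
The derivation of \eqref{eq:claim} needs $\KL(\pi_n\|\pi_0)\le\KL_\cP(\cQ_n\|\cP_0)$, where $\pi_0=\cA_\#\cP_0$. Data processing gives only
\[
\KL(\pi_n\|\pi_0)\le\KL(\cQ_n\|\cP_0)
\qquad\text{and}\qquad
\KL_\cP(\cQ_n\|\cP_0)\le\KL(\cQ_n\|\cP_0),
\]
and these inequalities cannot be chained. Moreover, their common right-hand side is infinite when the base measure has no atoms. Indeed, for a training point $z_1$, the event $\{P:P(\{z_1\})>0\}$ then has prior probability $0$ and posterior probability $1$.

\paragraph{Core Thesis: The Partition Must Constrain the Learner or the Loss.}
A draw from $\cQ_n$ has an atom at every training point, so the learner can memorize the sample. The penalty in \eqref{eq:claim} depends only on the cell counts and cannot detect this. It becomes a valid penalty when either the learner or the loss is unable to distinguish points of the same cell.

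\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Informal Statement of the Results (Theorems~\ref{thm:false}--\ref{thm:loss}).}
\emph{Inequality \eqref{eq:claim} can fail with probability one. It holds as written if the algorithm uses only the masses of the cells. If $n\ge403\alpha$, it holds for every algorithm once each training loss is replaced by the mean loss on its cell.}}}

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Disproof at Full Strength:} We give a counterexample with squared loss and a continuous learning map. It covers every sample size, concentration, confidence level, base measure and partition on the unit square (Theorem~\ref{thm:false}).
\item \textbf{Correction of the Posterior:} We identify a posterior for which \eqref{eq:claim} holds for every algorithm, by one standard change of measure (Theorem~\ref{thm:posterior}).
\item \textbf{Correction of the Empirical Risk:} We show that the claimed penalty dominates a code length for sets of occupied cells (Lemma~\ref{lem:code}). A union bound then gives a certificate for the original posterior (Theorem~\ref{thm:loss}).
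\end{enumerate}

\section{Formal Setting and the Claimed Certificate}

\subsection{Learning Setup}
We keep the notation of \citet{V}. The sample $S=(z_1,\dots,z_n)$ is drawn i.i.d.\ from a law $\cD$ on a standard Borel space $\cZ=\mathcal X\times\mathcal Y$. Predictors $f_\theta$ are indexed by $\theta\in\Theta\subseteq\mathbb R^D$, and the loss $\ell(f_\theta(x),y)$ is jointly measurable with values in $[0,1]$. For a law $\pi$ on $\Theta$, put
\[
L_\pi(x,y)=\E_{\theta\sim\pi}\,\ell(f_\theta(x),y),\qquad
R(\pi)=\E_{z\sim\cD}L_\pi(z),\qquad
\hat R_S(\pi)=\frac1n\sum_{i=1}^nL_\pi(z_i).
\]
We write $R(\theta)$ and $\hat R_S(\theta)$ when $\pi$ is a point mass. A learning algorithm is a Borel map $\cA$ from probability measures on $\cZ$, with the weak topology, to $\Theta$.

\subsection{Classical Inequalities}
The binary relative entropy $\kl(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$ is jointly convex and satisfies Pinsker's inequality $\kl(q\|p)\ge2(q-p)^2$. Let $\hat p$ be the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $p$. For $t\ge0$,
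\begin{align}
\Pr\big(\hat p>p\text{ and }n\,\kl(\hat p\|p)>t\big)&\le e^{-t},\label{eq:chernoff}\\
\E\,e^{n\,\kl(\hat p\|p)}&\le2\sqrt n.\label{eq:maurer}
\end{align}
The first is the Chernoff bound \citep[Theorem~1]{Hoeffding}. The second is due to \citet{Maurer} for $n\ge8$; see also \citet{Germain}. Appendix~\ref{app:maurer} proves it for all $n\ge1$.

\subsection{The Dirichlet Process and the Partition Divergence}
Under the Dirichlet process $\cP_0=\mathcal{DP}(\alpha,F_0)$, the masses that a random probability measure $P$ gives to any finite measurable partition are Dirichlet distributed, with parameters given by the measure $\alpha F_0$ \citep{Ferguson}. The posterior $\cQ_n$ is the Dirichlet process with $\alpha F_0$ replaced by $\alpha F_0+\sum_i\delta_{z_i}$.

Fix a measurable partition $\cP=\{A_1,\dots,A_K\}$ in advance of the sample. Put $a_k=\alpha F_0(A_k)$ and $n_k=\#\{i:z_i\in A_k\}$. We assume throughout that every $a_k>0$, as formula \eqref{eq:kappa} requires. A cell is \emph{occupied} if $n_k\ge1$. The cell masses have law $\mathrm{Dir}((a_k)_k)$ under $\cP_0$ and $\mathrm{Dir}((a_k+n_k)_k)$ under $\cQ_n$. The density of the second law with respect to the first is
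\begin{equation}\label{eq:rho}
\rho(P)=\frac{\Gamma(\alpha+n)}{\Gamma(\alpha)}\prod_{k=1}^K\frac{\Gamma(a_k)}{\Gamma(a_k+n_k)}\,P(A_k)^{n_k}.
\end{equation}
With $\psi=(\ln\Gamma)'$ we have $\E_{\cQ_n}\ln P(A_k)=\psi(a_k+n_k)-\psi(\alpha+n)$. The partition divergence $\kappa:=\KL_\cP(\cQ_n\|\cP_0)=\E_{\cQ_n}\ln\rho\ge0$ is therefore
\begin{equation}\label{eq:kappa}
\kappa=\ln\frac{\Gamma(\alpha+n)}{\Gamma(\alpha)}-\sum_k\ln\frac{\Gamma(a_k+n_k)}{\Gamma(a_k)}
+\sum_kn_k\big(\psi(a_k+n_k)-\psi(\alpha+n)\big).
\end{equation}
For $\delta\in(0,1)$ we abbreviate
\[
B=\kappa+\ln\frac{2\sqrt n}{\delta}.
\]

\begin{claim}[{\citealp[Theorem~4]{V}}]
For every loss in $[0,1]$, every algorithm $\cA$ and every partition $\cP$, the law $\pi_n=\cA_\#\cQ_n$ satisfies \eqref{eq:claim} with probability at least $1-\delta$, and hence also
\begin{equation}\label{eq:claimsqrt}
R(\pi_n)\le\hat R_S(\pi_n)+\sqrt{B/(2n)}.
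\end{equation}
\end{claim}

The title of that theorem contains the word ``projected'', but only the divergence is projected. Section~3.2 of \citet{V} defines $\pi_n$ from the full posterior, and the sampler in Appendix~B.2 there puts atoms on the training points. The other possible reading, in which the algorithm is projected too, is covered by Theorem~\ref{thm:posterior} below.

\section{Failure of the Certificate at Full Strength}

\begin{theorem}[Memorization in One Gradient Step]\label{thm:false}
Let $\mathcal X=\mathcal Y=[0,1]$ and $\ell(y',y)=(y'-y)^2$. Let $n\ge1$, $\alpha>0$, $\varepsilon\in(0,\frac12)$, and let $D\ge(\alpha+n)/\varepsilon^2$ be an integer. There are a data law $\cD$, a network with $D$ trainable parameters and a weakly continuous algorithm $\cA$, consisting of one gradient step, such that for every $F_0$, almost surely,
\[
\hat R_S(\pi_n)\le\varepsilon\qquad\text{and}\qquad R(\pi_n)\ge1-\varepsilon.
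\]
Consequently, given any $n,\alpha,\delta,F_0$ and $\cP$, inequality \eqref{eq:claim} fails with probability one when $\varepsilon$ is small enough.
\end{theorem}

\begin{proof}
For $j=1,\dots,D$ let $t_j=(j-1)/(D-1)$ and $\varphi_j(x)=\max\{0,1-(D-1)|x-t_j|\}$. These hat functions are computed by a fixed ReLU layer and sum to $1$ on $[0,1]$. Let $\cD$ be uniform on the points $(t_j,1)$, and let
\[
f_\theta(x)=\tanh\Big(\sum_j\theta_j\varphi_j(x)\Big),\qquad\theta\in[0,\infty)^D.
\]
One gradient step on $\int\ell(f_\theta(x),y)\,dP$, from $\theta=0$ with step size $\eta=(\alpha+n)/(4\varepsilon)$, gives
\[
\cA(P)_j=2\eta\int y\,\varphi_j(x)\,dP(x,y),
\]
which is weakly continuous in $P$. The loss at $(t_j,1)$ is $(1-\tanh\theta_j)^2$. Since $\tanh s\le s$ and $1-\tanh s=e^{-s}/\cosh s$ for $s\ge0$, this loss lies between $1-2\theta_j$ and $e^{-2\theta_j}$.

\emph{Population risk.} Every output $\theta=\cA(P)$ has $\sum_j\theta_j\le2\eta$. Hence $R(\theta)\ge1-4\eta/D\ge1-\varepsilon$.

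\emph{Empirical risk.} If $z_i=(t_j,1)$, then $\cA(P)_j\ge2\eta P(\{z_i\})$. Under $\cQ_n$ the set $\{z_i\}$ has Dirichlet parameter at least $1$ out of a total of $\alpha+n$. So its mass stochastically dominates $U\sim\mathrm{Beta}(1,\alpha+n-1)$. For $u\in[0,1]$ we have $\Pr(U\le u)\le1-(1-u)^{\alpha+n}\le(\alpha+n)u$. Thus
\[
L_{\pi_n}(z_i)\le\E e^{-4\eta U}=\int_0^\infty4\eta e^{-4\eta u}\Pr(U\le u)\,du\le\frac{\alpha+n}{4\eta}=\varepsilon.
\]

Finally, there are finitely many count vectors $(n_k)_k$, so $B$ is bounded by a constant depending only on $n,\alpha,\delta,F_0,\cP$. The left side of \eqref{eq:claim} is at least $\kl(\varepsilon\|1-\varepsilon)$, which tends to infinity as $\varepsilon\to0$.
\end{proof}

\begin{remark}[Zero-One Loss]
Take $\mathcal Y=\{0,1\}$, keep $\cA$, and predict $1$ exactly when $\sum_j\theta_j\varphi_j(x)>\frac12$. At most $4\eta$ coordinates of $\cA(P)$ exceed $\frac12$, and $\Pr(2\eta U\le\frac12)\le\varepsilon$. Both risk estimates therefore hold for classification error too.
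\end{remark}

Section~\ref{sec:partition} shows that the weaker inequality \eqref{eq:claimsqrt} fails as well.

\section{Corrected Dimension-Free Certificates}

\subsection{Conditioning the Posterior on the Cells}
Define $\cQ_n^\cP$ by $d\cQ_n^\cP=\rho\,d\cP_0$. By Bayes' rule, this is the posterior of $P$ when only the cell of each $z_i$ is observed. It gives the cell masses the same law as $\cQ_n$ does, so $\E_{\cQ_n^\cP}\ln\rho=\kappa$.

\begin{theorem}[Cell-Conditioned Certificate]\label{thm:posterior}
For every algorithm $\cA$, the law $\pi_n^\cP=\cA_\#\cQ_n^\cP$ satisfies, with probability at least $1-\delta$,
\[
\kl\big(\hat R_S(\pi_n^\cP)\,\|\,R(\pi_n^\cP)\big)\le B/n.
\]
If $\cA(P)$ is a measurable function of $(P(A_1),\dots,P(A_K))$, then $\pi_n^\cP=\pi_n$, so \eqref{eq:claim} and \eqref{eq:claimsqrt} hold as claimed.
\end{theorem}

\begin{proof}
Put $\Phi(P)=n\,\kl\big(\hat R_S(\cA(P))\,\|\,R(\cA(P))\big)$. By \eqref{eq:maurer}, Tonelli's theorem and Markov's inequality, $\E_{\cP_0}e^\Phi\le2\sqrt n/\delta$ with probability at least $1-\delta$. On this event, convexity of $\kl$ and Jensen's inequality give
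\[
n\,\kl\big(\hat R_S(\pi_n^\cP)\,\|\,R(\pi_n^\cP)\big)-\kappa
\le\E_{\cQ_n^\cP}\ln\frac{e^\Phi}{\rho}
\le\ln\E_{\cP_0}e^\Phi\le\ln\frac{2\sqrt n}{\delta}.
\]
The last assertion holds because the cell masses have the same law under $\cQ_n^\cP$ and $\cQ_n$.
\end{proof}

\subsection{The Partition Divergence as a Code Length}
To certify the original $\pi_n$ for an arbitrary algorithm we cannot use $\KL(\pi_n\|\pi_0)$, which may be infinite. We use the following deterministic property of $\kappa$ instead.

\begin{lemma}[Code Length for Sets of Occupied Cells]\label{lem:code}
Let $n\ge403\alpha$. There are weights $\mu(T)>0$ on the nonempty sets $T\subseteq\{1,\dots,K\}$, independent of the sample and with sum at most $1$, such that
\[
\ln\frac1{\mu(T)}\le\kappa+\ln(2\sqrt n)\qquad\text{whenever every cell in $T$ is occupied.}
\]
\end{lemma}

The proof, in Appendix~\ref{app:code}, splits $\kappa$ into one term per cell and bounds each term by calculus.

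\subsection{Averaging the Loss within the Cells}
Put $p_k=\cD(A_k)$ and $\hat p_k=n_k/n$. Define the cell-averaged empirical risk and the mean oscillation of the loss by
\[
\tilde R_S(\pi)=\sum_k\hat p_k\,\E_{\cD}[L_\pi\mid A_k],\qquad
\omega_S(\pi)=\sum_k\hat p_k\Big(\sup_{A_k}L_\pi-\inf_{A_k}L_\pi\Big).
\]
Cells with $p_k=0$ are almost surely empty, and we set their conditional mean to $0$. Then $|\tilde R_S(\pi)-\hat R_S(\pi)|\le\omega_S(\pi)$ for all $\pi$, almost surely.

\begin{theorem}[Cell-Averaged Certificate]\label{thm:loss}
Let $n\ge403\alpha$. With probability at least $1-\delta$, every law $\pi$ on $\Theta$ satisfies
\begin{equation}\label{eq:fixed}
\kl\big(\tilde R_S(\pi)\,\|\,R(\pi)\big)\le\frac Bn
\qquad\text{and}\qquad
R(\pi)\le\hat R_S(\pi)+\omega_S(\pi)+\sqrt{\frac B{2n}}.
\end{equation}
In particular, \eqref{eq:fixed} holds for $\pi=\pi_n$ and every algorithm. If $L_{\pi_n}$ is constant on each cell, it reduces to \eqref{eq:claim} and \eqref{eq:claimsqrt}.
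\end{theorem}

\begin{proof}
For $v\in[0,1]^K$ let $J(v)=n\,\kl(\hat p\cdot v\,\|\,p\cdot v)$. Write $p(T)=\sum_{k\in T}p_k$, and likewise $\hat p(T)$. By \eqref{eq:chernoff} and a union bound, with probability at least $1-\delta$,
\[
J(\mathbf 1_T)\le\ln\frac1{\delta\mu(T)}\qquad\text{for every $T$ with }\hat p(T)>p(T).
\]
We show that on this event $J(\mathbf 1_T)\le B$ for every $T$. This is clear if $\hat p(T)=p(T)$. Otherwise we may assume $\hat p(T)>p(T)$, since passing to the complement leaves $J(\mathbf 1_T)$ unchanged. Deleting the empty cells from $T$ preserves $\hat p(T)$ and does not increase $p(T)$, so it does not decrease $J(\mathbf 1_T)$. What remains is a nonempty set of occupied cells, and Lemma~\ref{lem:code} gives the bound $B$.

Since $J$ is convex, $J\le B$ on the whole cube. Taking $v_k=\E_\cD[L_\pi\mid A_k]$ gives the first inequality. The second follows from Pinsker's inequality.
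\end{proof}

\section{The Role of the Partition and of the Concentration}\label{sec:partition}

\paragraph{The Size of the Penalty.}
Appendix~\ref{app:upper} shows that
\begin{equation}\label{eq:upper}
\kappa\le\alpha\ln(en)+\sum_k\ln\Big(1+\frac{n_k}{a_k}\Big).
\end{equation}
When every $a_k=\alpha/K$, concavity bounds the sum by $K\ln(1+n/\alpha)$.

For fixed $\alpha,\delta,F_0,\cP$ we thus have $B=O(\ln n)$, uniformly in the sample. Theorem~\ref{thm:false} with $\varepsilon=\frac14$ then violates \eqref{eq:claimsqrt} with probability one for every large $n$. Letting $\varepsilon\to0$ as well, and noting that $\omega_S\le1$, shows that the coefficient $1$ of $\omega_S$ in \eqref{eq:fixed} cannot be lowered.

\paragraph{Lipschitz Losses and Manifolds.}
Suppose that $z\mapsto\ell(f_\theta(x),y)$ is $L_\ell$-Lipschitz for every $\theta$, and that every cell has diameter at most $2r$. Then $\omega_S\le2L_\ell r$, and \eqref{eq:fixed} gives the inequality of \citet[Theorem~5]{V}, which was derived there from the false Claim. That inequality is therefore true when $n\ge403\alpha$. If also $K=O(r^{-d^*})$, $a_k=\alpha/K$, and $\alpha,\delta$ are fixed, then $r=(\ln n/n)^{1/(d^*+2)}$ gives $R(\pi_n)-\hat R_S(\pi_n)\le O(r)$. The network enters this bound through $L_\ell$.

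\paragraph{The Condition on $\alpha$.}
We have not optimized the constant $403$, but a condition of this form is needed.

\begin{proposition}[Failure at Large Concentration]\label{prop:alpha}
Fix $\delta<\frac23$. For every large $n$ there is an instance with $\alpha=20n$, and with every loss constant on each cell, in which both inequalities of \eqref{eq:fixed} fail for $\pi_n$ with probability at least $\frac23$.
\end{proposition}

See Appendix~\ref{app:alpha} for the proof.

\section{Numerical Illustration: The Parameters of the MNIST Experiment}

The MNIST experiment of \citet{V} uses $n=60{,}000$, $\alpha=10$, $K=256$ and $\delta=0.05$. With these values and equal prior masses, \eqref{eq:upper} gives $\kappa<2348$, so $\sqrt{B/(2n)}<0.141$ for every sample. Table~\ref{tab:numbers} applies Theorem~\ref{thm:false} with the same values. Its first row has as many trainable parameters as the largest network in that experiment.

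\begin{table}[h]
\centering
\caption{\textbf{The claimed certificate on the counterexample.} The entries are proved bounds that hold almost surely.}
\label{tab:numbers}
\medskip
\begin{tabular}{rcccc}
\toprule
\textbf{Parameters ($D$)}&$\varepsilon$&\textbf{Empirical Risk}&\textbf{Right Side of \eqref{eq:claimsqrt}}&\textbf{Population Risk}\\
\midrule
$4{,}203{,}522$&$0.12$&$\le12\%$&$\le26.1\%$&$\ge88\%$\\
$600{,}100{,}000$&$0.01$&$\le1\%$&$\le15.1\%$&$\ge99\%$\\
\bottomrule
\end{tabular}
\end{table}

The figures of $8.8\%$--$9.4\%$ reported for MNIST do exceed the reported test errors, but the Claim cannot certify them. Theorem~\ref{thm:posterior} does not apply, because those networks are trained on the images themselves. Theorem~\ref{thm:loss} does apply for a partition fixed in advance, but it adds the term $\omega_S$, which was not measured.

\section{Discussion and Related Work}

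\paragraph{Comparison with Classical PAC-Bayes.}
The data-space construction and the proposal to use $\kappa$ as a penalty are due to \citet{V}. The data-processing inequality and the formula for $\kappa$ in that paper (its Theorems~2 and~3) are correct; the error lies in combining them. Our proof of Theorem~\ref{thm:posterior} is the usual change of measure of \citet{Seeger} and \citet{Maurer}. We contribute only the choice of posterior. Testing a generalization bound against a learner that memorizes is also a familiar idea; see \citet{Zhang}.

\paragraph{Comparison with Robustness Bounds.}
The closest predecessors of Theorem~\ref{thm:loss} concern algorithmic robustness. \citet{XuMannor} bound the generalization gap by a within-cell oscillation plus $\sqrt{(2K\ln2+2\ln(1/\delta))/n}$. \citet{Kawaguchi} replace $K$, up to a logarithmic factor, by the number of occupied cells, and they too handle empty cells by passing to a complement. \citet{Than} use both the cell-averaged risk $\tilde R_S$ and an oscillation weighted by $\hat p_k$. The union bound over sets of cells is classical \citep{Weissman}, and its weighted form is the Occam's razor bound \citep{Langford}.

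To our knowledge, the new ingredient is Lemma~\ref{lem:code}, which lets these arguments deliver exactly the Dirichlet penalty. It also shows that, for $n\ge403\alpha$, this penalty is never smaller than the one the weighted union bound gives directly.

\paragraph{Other Certificates without Parameter Counts.}
Theorem~\ref{thm:false} does not rule out certificates that are independent of $D$. For example, \citet{Goring} give such certificates using held-out measurements of the learned representation. What fails is a small penalty that depends only on cell counts and applies to every learner.

\section{Conclusion}

The main theorem of \citet{V} is false as stated. Its right-hand side is valid after a change to the posterior or, when $n\ge403\alpha$, to the empirical risk.

\paragraph{Limitations.}
Neither correction has the strength of the Claim. Theorem~\ref{thm:posterior} denies the learner the positions of the data within cells. Theorem~\ref{thm:loss} involves $\tilde R_S$, which depends on $\cD$, or $\omega_S$, which may be large and hard to compute. Neither result explains by itself why overparameterized networks generalize.

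\appendix
\section{Remaining Proofs}

We use the following standard facts, valid for $x>0$ \citep[see][]{Alzer}:
\begin{gather}
\Gamma(x)=\sqrt{2\pi/x}\,(x/e)^xe^{\sigma(x)}\quad\text{with $\sigma$ positive and decreasing},\label{eq:stirling}\\
\ln x-\frac1x<\psi(x)<\ln x-\frac1{2x},\qquad
\psi'(x)=\sum_{j\ge0}\frac1{(x+j)^2}>\frac1x+\frac1{2x^2}.\label{eq:psi}
\end{gather}
For $a>0$ and real $m\ge0$, define
\[
g(a,m)=m\psi(a+m)-\ln\frac{\Gamma(a+m)}{\Gamma(a)}-m=\int_0^m\big(t\psi'(a+t)-1\big)\,dt.
\]
Since $\sum_kn_k=n$, formula \eqref{eq:kappa} reads
\begin{equation}\label{eq:split}
\kappa=\sum_kg(a_k,n_k)-g(\alpha,n).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:code} (Code Length for Sets of Occupied Cells)}\label{app:code}

\begin{proof}
Put $w_k=\min\{1,5a_k\}$, $c=\min\{1,5\alpha\}$, and
\[
\mu(T)=\frac1c\prod_{k\in T}\frac{w_k}{1+w_k}\prod_{k\notin T}\frac1{1+w_k}.
\]
A random set that contains each $k$ independently with probability $w_k/(1+w_k)$ is nonempty with probability at most $\min\{1,\sum_kw_k\}\le c$. Hence $\sum_{T\ne\emptyset}\mu(T)\le1$.

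Let $\lambda=1+n/\alpha\ge404>e^6$, and set
\[
G(a,m)=g(a,m)+a(\ln\lambda-1)+\frac{a+m}{\lambda}.
\]
The added terms are linear in $(a,m)$, so \eqref{eq:split} gives $\kappa=\sum_kG(a_k,n_k)-G(\alpha,n)$. It therefore suffices to prove
\begin{equation}\label{eq:three}
e^{-G(a_k,0)}\le\frac1{1+w_k},\qquad
e^{-G(a_k,m)}\le\frac{w_k}{1+w_k}\quad(m\ge1),\qquad
e^{G(\alpha,n)}\le\frac{2\sqrt n}{c}.
\end{equation}
Indeed, as $w_k\le1$, multiplying these gives $e^{-\kappa}\le2\sqrt n\,\mu(T)$ for every nonempty set $T$ of occupied cells. For the first two inequalities we use the following consequence of \eqref{eq:psi}:
\begin{equation}\label{eq:deriv}
\partial_mg(a,m)\ge-\frac a{a+m}+\frac m{2(a+m)^2}.
\end{equation}

\emph{Cells with $a\le\frac15$.} Since $\ln\lambda>6$, we have $G(a,m)\ge g(a,m)+5a\ge g(a,m)+\ln(1+5a)$. As $g(a,0)=0$, this is the first inequality. For $m\ge1$ we have $2a(a+m)\le\frac{12}{25}m$, so the right side of \eqref{eq:deriv} is positive. Hence
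\[
g(a,m)\ge g(a,1)=\psi(1+a)-\ln a-1\ge-\ln(5a),
\]
because $1-\psi(1)=1.577\ldots<\ln5$. This gives the second inequality.

\emph{Cells with $a>\frac15$.} Here $w_k=1$, so we need $G(a,m)\ge\ln2$ for all $m\ge0$. Put $s=1+m/a$ and $\chi(t)=t-1-\ln t\ge0$. Integrating \eqref{eq:deriv} gives $g(a,m)\ge-a\ln s+\frac12\chi(1/s)$. Therefore
\[
G(a,m)\ge a\,\chi(s/\lambda)+\tfrac12\chi(1/s)
\ge\tfrac15\big(\chi(s/\lambda)+\chi(1/s)\big)
\ge\tfrac15(\ln\lambda-2)>\tfrac45>\ln2.
\]

\emph{The term $G(\alpha,n)$.} Put $x=\alpha+n$ and $h(\alpha)=\Gamma(\alpha)(e/\alpha)^\alpha$. Then
\[
G(\alpha,n)=n\psi(x)-\ln\Gamma(x)+\ln\Gamma(\alpha)+\alpha\ln(x/\alpha)-n.
\]
By \eqref{eq:stirling}, \eqref{eq:psi} and $n/x\ge403/404$,
\[
e^{G(\alpha,n)}\le h(\alpha)\sqrt{\frac x{2\pi}}\,e^{-n/(2x)}\le\frac{h(\alpha)\sqrt n}{4}.
\]
By \eqref{eq:psi} again, $(\ln h)'(\alpha)=\psi(\alpha)-\ln\alpha$ lies in $(-1/\alpha,0)$. So $h(\alpha)$ decreases and $\alpha h(\alpha)$ increases, whence
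\[
c\,h(\alpha)\le h(\tfrac15)=\Gamma(\tfrac15)(5e)^{1/5}<4.6\cdot1.7<8.
\]
This proves the third inequality of \eqref{eq:three}.
\end{proof}

\subsection{Proof of Inequality~\eqref{eq:upper} (Size of the Penalty)}\label{app:upper}

\begin{proof}
A multinomial probability is at most $1$, so $\prod_kP(A_k)^{n_k}\le\prod_kn_k!/n!$. Also $\Gamma(a+m)/\Gamma(a)\ge a\,(m-1)!$ for integers $m\ge1$. Substituting in \eqref{eq:rho},
\[
\rho(P)\le\prod_{j=1}^n\frac{\alpha+j-1}{j}\prod_{k:\,n_k\ge1}\frac{n_k}{a_k}
\le\exp\Big(\alpha\sum_{j=1}^n\frac1j\Big)\prod_k\Big(1+\frac{n_k}{a_k}\Big).
\]
Now use $\sum_{j\le n}1/j\le\ln(en)$ and $\kappa=\E_{\cQ_n}\ln\rho$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:alpha} (Failure at Large Concentration)}\label{app:alpha}

\begin{proof}
Let $F_0$ be uniform on $[0,1]^2$. Split $[0,1]$ into $K=2n$ intervals $I_k$ of equal length and let $A_k=I_k\times[0,1]$, so that $a_k=10$. Choose points $u_k\in A_k$ and let $\cD$ be uniform on them. For $\theta\in\{0,1\}^K$ let $f_\theta=\theta_k$ on $I_k$, and take $\ell(y',y)=1-y'$. Every loss is then constant on each cell.

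Define the Borel map $\cA(P)_k=\mathbf 1\{P(\{u_k\})>0\}$. Under $\cQ_n$ it almost surely returns the indicator of the occupied cells. So $\tilde R_S(\pi_n)=\hat R_S(\pi_n)=\omega_S(\pi_n)=0$, while $R(\pi_n)\ge\frac12$.

The integral formula for $g$ gives $0\le g(a,m)+m\le m^2\psi'(a)/2$. Since $\psi'(10)\le\frac19$, \eqref{eq:split} yields $\kappa\le\frac1{18}\sum_kn_k^2$. Now $\E\sum_kn_k^2=n+n(n-1)/K\le3n/2$, so $\E\kappa\le n/12$. By Markov's inequality, $\kappa\le n/4$ with probability at least $\frac23$. On this event $\sqrt{B/(2n)}<\frac12$ for large $n$. The second inequality of \eqref{eq:fixed} then fails, and so does the first, which implies it.
\end{proof}

\subsection{Proof of Inequality~\eqref{eq:maurer} (Exponential Moment)}\label{app:maurer}

\begin{proof}
We follow \citet{Maurer}, with a midpoint estimate to cover small $n$. The cases $p\in\{0,1\}$ are trivial. Otherwise, replace each variable $X_i$ by a conditionally independent $\mathrm{Bernoulli}(X_i)$ variable. By convexity of $q\mapsto e^{n\kl(q\|p)}$ this does not decrease the expectation, which becomes
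\[
\xi_n=\sum_{k=0}^n\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}.
\]
We have $\xi_1=2$. For $n\ge2$, \eqref{eq:stirling} bounds the term with index $0<k<n$ by $\sqrt{n/(2\pi k(n-k))}$. Since $t\mapsto(t(n-t))^{-1/2}$ is convex,
\[
\sum_{k=1}^{n-1}\frac1{\sqrt{k(n-k)}}\le\int_{1/2}^{n-1/2}\frac{dt}{\sqrt{t(n-t)}}
=\pi-4\arcsin\frac1{\sqrt{2n}}\le\pi-\sqrt{\frac8n}.
\]
Thus $\xi_n\le2-2/\sqrt\pi+\sqrt{\pi n/2}<0.88+1.26\sqrt n\le2\sqrt n$.
\end{proof}

\end{document}
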